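# Ex-ante Exploration by Dithering in Contextual Bandits with Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Luo and Zhang (2021) ask how a bandit algorithm facing endogenous covariates should perturb its data-generating process, and how this interacts with randomizing its actions. We answer both questions, in terms of minimax rates, when the agent sets one scalar *dose* before each unit arrives. We assume linear rewards, at least two covariates, light-tailed noise, and a regular covariate density and decision boundaries. Each unit must respond analytically to the dose, and every nearly indifferent unit must respond at a rate bounded away from zero. Responses may be unknown, heterogeneous and correlated with the noise. No rank condition or exclusion restriction is imposed. With free doses, the minimax regret is of order $\log^2T$. A logarithmic number of distinct doses is necessary and sufficient for this rate: with at most $(\log T)/40$ of them, the order is $T^{1/3}$. When doses have a convex power cost that is not too small, the cheaper of the two kinds of exploration is rate-optimal on its own.

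## 1 Introduction

This paper studies how an online algorithm should perturb the process that generates its data. Consider a delivery platform that chooses a compensation offer from a customer's delivery time and other covariates. Delivery time is correlated with traits of the customer that the platform does not see. If the platform switches offers at some delivery time and sees revenue jump there, it cannot tell whether the offer or the customers caused the jump.

Li, Luo and Zhang (2021), henceforth LLZ, show that such endogeneity can make an algorithm's mistaken beliefs confirm themselves. Their IV-Greedy algorithm has $O(\log T)$ regret. With $K$ arms and $p$ coefficients per arm, it needs at least $Kp$ valid instrumental variables (IVs) that satisfy a rank condition under the unknown optimal policy. LLZ suggest creating IVs by perturbing the data-generating process, for instance by delaying dispatch at random. They call this *ex-ante* exploration, and they call the randomization of actions *ex-post* exploration. They leave open how the former should be designed and how the two interact.

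We study these questions for a single scalar perturbation, the dose. Besides regularity conditions, we make two substantive assumptions. Each unit's response is analytic in the dose, as in a linear first stage with arbitrary bounded random coefficients. In addition, the dose changes the comparison between two arms, at a rate bounded away from zero, for every unit that is nearly indifferent between them. The size and sign of this change may depend on the unit's unobserved noise.

Our first result is that one dose suffices for any number of arms and endogenous covariates. A smoothly distributed dose blurs the relation between covariates and noise. It does not blur the jump that the algorithm creates when it switches arms. Rapidly oscillating functions of the endogenous covariates therefore become valid and relevant IVs. The resulting algorithm is greedy after $O(\log T)$ periods and has $O(\log^2T)$ regret. We prove a matching lower bound whenever there are at least two covariates.

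Our second result concerns the design. In the worst case, an A/B test does not improve the order of regret at all. Any algorithm that tries at most $(\log T)/40$ distinct doses, even adaptively chosen ones, has worst-case regret of order at least $T^{1/3}$. This rate is attainable with no perturbation. A larger multiple of $\log T$ doses brings the regret down to $\log^2T$.

Our third result describes the interaction. Suppose a dose $z$ costs $\gamma|z|^\kappa$, with $\kappa\ge1$, $\gamma\le1$ and $\gamma T$ growing polynomially. The minimax regret is then of order $\min\{T^{1/3},(\gamma T)^{1/(1+\kappa)}\}$. Ex-post exploration attains the first term, and ex-ante exploration attains the second after a short randomized start. Combining them can improve only the constant.

The closest ideas come from regression discontinuity. Lee (2008) observes that noise in a running variable makes confounding continuous. Eckles et al. (2025) exploit a known noise distribution and obtain near-parametric rates under Gaussian noise. Narita and Yata (2021) use the boundaries of algorithms as experiments. Here the noise that the dose induces in the covariates has an unknown law that depends on the confounder, and the agent designs both the dose and the boundary. Choosing noise through the zeros of its characteristic function is the classical idea of dithering (Schuchman 1964). Binary instruments are powerful when the first stage preserves ranks (D'Haultfœuille and Février 2015; Torgovitsky 2015), which we do not assume.

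In the bandit literature, Della Vecchia and Basu (2023) obtain $\tilde O(\sqrt T)$ regret with at least as many IVs as regressors. Semiparametric bandits remove confounding by centering randomized actions (Greenewald et al. 2017; Krishnamurthy, Wu and Syrgkanis 2018; Kim, Kim and Oh 2025). Our ex-post benchmark combines that device with the tie-breaker design (Owen and Varian 2020). Our lower bounds sum estimation errors over time, as in Goldenshluger and Zeevi (2013). They also use the identity behind Turán's first main theorem (Turán 1984) to build confounders that resemble the invisible objects of tomography (Smith, Solmon and Wagner 1977).

Section 2 gives the model and Section 3 an example. Section 4 presents the algorithm, Section 5 states the results, and Section 6 concludes. The Appendix contains the proofs.

## 2 Background

There are $K\ge2$ arms and $d\ge2$ covariates $x\in\mathbb R^d$. Write $v=(1,x)\in\mathbb R^p$, where $p=d+1$. Arm $i$ has the unknown reward function $\mu_i(x)=v^\top\alpha_i$.

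A unit's *type* is a triple $(X(\cdot),D(\cdot),\varepsilon)$. Here $X(z)$ is the unit's covariate vector under dose $z$, $D(z)$ is a direct effect of the dose, and $\varepsilon$ is noise. The three components may be dependent. Types are i.i.d. and unobserved.

In period $t$, the agent uses the history to choose a dose $z_t\in[-1,1]$, possibly at random. A new unit then arrives. The agent observes $x_t=X_t(z_t)$, pulls an arm $a_t$, and receives
$$R_t=\mu_{a_t}(x_t)+D_t(z_t)+\varepsilon_t .$$
We add the cost of the dose to the regret criterion of LLZ:
$$\mathsf{Regret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_i\mu_i(x_t)-\mu_{a_t}(x_t)+\mathsf{cost}(z_t)\Big].$$
The known function $\mathsf{cost}$ stands for everything the agent loses by perturbing. Doses are *free* if it is zero, which gives LLZ's criterion.

The agent knows $T$, a regularity constant $M$, and a compact set $\mathcal X\subset\mathbb R^d$ on which the covariate density is well behaved. We normalize $\mathcal X$ to contain the unit ball. A point $y$ is a *$\rho$-clear tie* of arms $i\ne j$ if
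$$B(y,\rho)\subset\mathcal X,\qquad \|\nabla\mu_j-\nabla\mu_i\|\ge\rho,\qquad \mu_i(y)=\mu_j(y)\ge\mu_l(y)+\rho\ \text{ for all }l\ne i,j .$$
We write $\mathrm i$ for the imaginary unit and $\operatorname{sinc}\zeta=(\sin\zeta)/\zeta$.

## 3 Dithering: An Example

Consider one covariate, $x=x_0+Bz$. The triple $(x_0,B,\varepsilon)$ has an arbitrary unknown law with $|B|\ge1$ and $\mathbb E|\varepsilon|<\infty$. In this section only, doses may be unbounded.

**Proposition 1.** *Let $z$ be independent of $(x_0,B,\varepsilon)$, with density proportional to $\operatorname{sinc}^{2q}(z/\sigma)$ for an integer $q\ge1$. Then $\mathbb E[\varepsilon e^{\mathrm i\omega x}]=0$ whenever $|\omega|\ge2q/\sigma$.*

*Proof.* The characteristic function $\varphi$ of $z$ is proportional to the $2q$-fold convolution of the indicator of $[-1/\sigma,1/\sigma]$. It therefore vanishes at $\omega B$. Hence $\mathbb E[\varepsilon e^{\mathrm i\omega x}]=\mathbb E[\varepsilon e^{\mathrm i\omega x_0}\varphi(\omega B)]=0$. ∎

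The covariate remains endogenous, but its high frequencies are exogenous. Unless the agent switches arms exactly at the optimal threshold, it creates a jump in the reward, and a jump has components at all frequencies. The high frequencies thus reveal the agent's mistake.

Two doses do not have this effect. For any function $S$ and $z\in\{0,1\}$,
$$S(x)=\big[S(x-z)+S(x-z+1)\big]-S(x-2z+1). \tag{1}$$
For units with $B=1$, the bracket is a function of $x_0$. For units with $B=2$, so is the last term. Confounding carried by two groups of moving units can therefore imitate a jump that stays in place.

## 4 Dither-Greedy Algorithm

### 4.1 Structure

The algorithm uses small constants $r,\eta,h$ and large constants $C_0,C_1$, which are chosen in the Appendix. Let $N=\lceil2\log T\rceil$.

**Phase 1: Locating the Boundaries.** For $\lceil C_0\log T\rceil$ periods, set $z_t=0$ and pull arms uniformly at random. Compute
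$$\tilde\alpha_i=K\Big(\sum_tv_tv_t^\top\Big)^{-1}\sum_t\mathbb I(a_t=i)v_tR_t .$$
These estimates have an asymptotic bias, but it is the same for all arms.

Let $\mathcal E$ be the set of pairs $i<j$ that have a $1/(2M)$-clear tie under $\tilde\alpha$, and fix one such tie $y_{ij}$ for each pair. Let $u_{ij}(x)\in\mathbb R^d$ consist of the constant 1 and the $d-1$ orthonormal coordinates of $x-y_{ij}$ parallel to the estimated boundary. The algorithm compares the two arms through the index
$$s_{ij}(x)=v^\top(\tilde\alpha_j-\tilde\alpha_i)+u_{ij}(x)^\top\hat\theta_{ij},\qquad s_{ji}=-s_{ij},$$
starting from $\hat\theta_{ij}=0$. We drop the subscripts when the pair is clear.

**Phase 2: Refining the Boundaries.** Divide the remaining periods into epochs of lengths $n=2,4,8,\dots$. Each epoch has an integer $q\ge1$, a scale $\sigma\le h$, and a frequency $k=C_1(N+q/\sigma)$. With free doses, $q=N$ and $\sigma=h/e$.

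1. In each period, draw the dose independently from the density $Q(z)\propto\operatorname{sinc}^{2q}(z/\sigma)\,\mathbb I(|z|\le h)$.
2. Pull the greedy arm
$$a_t\in\arg\min_i\ \max_{j\text{ paired with }i\text{ in }\mathcal E}s_{ij}(x_t). \tag{2}$$
3. At the end of the epoch, use its data to compute, for each pair, the IV estimate $\hat\beta=(\sum_tW_t\xi_t^\top)^{-1}\sum_tW_tR_t$. Set $\hat\beta=0$ if the matrix is singular. The regressors and IVs are
$$\xi=\mathbb I(s>0)\binom{u}{ks},\qquad W=k\,\chi(x)\binom{u\operatorname{Im}\Psi(ks)}{-\operatorname{Re}\Psi(ks)},\qquad\Psi(\zeta)=e^{5\mathrm i\zeta}\operatorname{sinc}^4\zeta .$$
The window $\chi$ is the indicator of $B(y,2r)$ convolved with the $\mathcal N(0,\frac{r^2}{4N}I_d)$ density.
4. Add the first $d$ entries of $\hat\beta$ to $\hat\theta$, and project the result onto the ball $\{\|\hat\theta\|\le\eta\}$.

### 4.2 Key Features of the Algorithm

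The estimator never uses the realized doses, and it does not estimate their effect on the covariates. The dose serves only to make $W$ valid. Relevance comes from the discontinuity of the rule (2). This is why a scalar dose can identify a boundary in any dimension.

For comparison, we use an ex-post version called **Tie-Breaker**. It always sets $z_t=0$ and takes $k=C_1n^{1/3}$. On the band $\mathcal B=\{x\in B(y,r):|s|\le1/k\}$ of a pair, it chooses between the two arms by a fair coin. Elsewhere it follows (2). Its regressors and IVs are
$$\xi=\mathbb I(a=j)\binom u{ks},\qquad W=k\,\mathbb I(x\in\mathcal B)\big(2\mathbb I(a=j)-1\big)\binom u{ks}.$$

## 5 Theoretical Results

Call two arms *neighbors*, written $i\sim j$, if they have a $1/M$-clear tie.

**Assumption 1.**

(i) $\|\alpha_i\|\le M$ for all $i$, and $\mathbb E[e^{|\varepsilon|/M}\mid X(\cdot)]\le2$.

(ii) For every dose $z$, $X(z)$ has a density bounded by $M$. On $\mathcal X$, this density is $M$-Lipschitz and at least $1/M$.

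(iii) Every arm has a neighbor. For every arm $i$ and every $x$ in the support of some $X(z)$,
$$\max_l\mu_l(x)-\mu_i(x)\le M\max_{j\sim i}\big(\mu_j(x)-\mu_i(x)\big)_+ .$$

(iv) Almost surely, $X(\cdot)$ and $D(\cdot)$ extend holomorphically to $\{|\zeta|<2\}$, where they are bounded in norm by $M$.

(v) Almost surely, if $X(0)\in\mathcal X$ and arms $i\ne j$ are both within $1/M$ of optimal at $X(0)$, then $|(\nabla\mu_j-\nabla\mu_i)^\top X'(0)|\ge1/M$.

Conditions (i)–(iii) are regularity conditions. They place no continuity requirement on $\mathbb E[\varepsilon\mid x]$. For two arms, (iii) asks only for one clear tie. Conditions (iv) and (v) are the substantive ones.

**Remark 1.** Assumption 1 does not imply LLZ's rank condition for any list of functions of the dose. Take $K=2$, $d\ge3$, and $X(z)=X(0)+bz$ with $b$ fixed and $X(0)$ spherically symmetric. If $w$ is orthogonal to $b$ and to $\nabla\mu_2-\nabla\mu_1$, reflection symmetry gives $\mathbb E[\mathbb I(\text{arm }i\text{ is optimal})\,w^\top x\mid z]=0$. Conversely, LLZ need neither (iv) nor (v), and their rate is better by a logarithm when their conditions hold.

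Let $\mathsf{Regret}^*(T)$ be the infimum over algorithms of the supremum of $\mathsf{Regret}(T)$ over environments satisfying Assumption 1. Throughout, $M$ is fixed and sufficiently large given $(K,d,\mathcal X)$, and $T\to\infty$. Constants may depend on $(K,d,\mathcal X,M)$.

### 5.1 Regret Analysis

**Theorem 1 (Free doses).** *If doses are free, then $\mathsf{Regret}^*(T)=\Theta(\log^2T)$. Dither-Greedy attains this rate.*

The second logarithm arises because doses are bounded. A confounder can then imitate the first $c\log T$ frequencies of a jump, and only a share of order $1/\log T$ of the jump's energy lies beyond them.

**Theorem 2 (Number of doses).** *Suppose that doses are free.*

*(a) Among algorithms that use at most $(\log T)/40$ distinct doses, which may be chosen adaptively and at random, the minimax regret under Assumption 1 is $\Theta(T^{1/3})$. Tie-Breaker attains this rate using only the zero dose.*

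*(b) There is a fixed set of $O(\log T)$ doses with which Dither-Greedy has $O(\log^2T)$ regret under Assumption 1.*

Part (a) extends identity (1). Against any $m$ doses, a confounder that is larger than a jump by a factor of about $8^m$ can imitate it. Part (b) replaces the dose density by a quadrature rule.

**Theorem 3 (Costly doses).** *Fix $\kappa\ge1$ and $\epsilon\in(0,1]$, and let $\mathsf{cost}(z)=\gamma|z|^\kappa$. Uniformly over $T^{\epsilon-1}\le\gamma\le1$,*
$$\mathsf{Regret}^*(T)=\Theta\Big(\min\big\{T^{1/3},\,(\gamma T)^{1/(1+\kappa)}\big\}\Big),$$
*where the constants also depend on $\kappa$ and $\epsilon$. Tie-Breaker attains the first rate and Dither-Greedy attains the second.*

For a fixed price $\gamma$, ex-ante exploration therefore improves the rate exactly when $\kappa>2$. With quadratic costs, the two kinds of exploration have the same rate.

Neither substantive condition can be dropped.

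**Proposition 2.** *With free doses, the minimax regret becomes $\Theta(T^{1/3})$ after either of the following changes to Assumption 1.*

*(a) A fixed share $\pi\in(0,1)$ of types may violate (v).*

*(b) Condition (iv) requires only that $X$ and $D$ be bounded by $M$, $M$-Lipschitz on $[-1,1]$, and differentiable at zero.*

**Remark 2.** Milder violations cost less. Suppose that doses are free. If the types violating (v) contribute at most $\pi$ to the density of each $X(z)$, the regret of Dither-Greedy is $O(\log^2T+\pi^2T)$. If (iv) is replaced by the bound $M$ on derivatives of orders $0,\dots,L$, with $L\ge2$, a smaller $h$ gives regret $O(T^{1/(2L-1)}\log^2T)$. Appendix C proves both claims.

### 5.2 Statistical Inference

Fix neighbors $i<j$ and let $\delta=\alpha_j-\alpha_i$. Using the last completed epoch, let $\hat\delta$ be the IV estimate from regressing $R$ on $\mathbb I(s>0)v$ with instruments $W$. Let $\hat V$ be its usual heteroskedasticity-robust covariance estimate.

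**Theorem 4.** *Suppose that Assumption 1 holds and $\operatorname{Var}(\varepsilon\mid X(\cdot),D(\cdot))\ge1/M$. Under Dither-Greedy with the free-dose parameters,*
$$\|\hat\delta-\delta\|=O_P\big(T^{-1/2}\log^{3/2}T\big),\qquad(\hat\delta-\delta)^\top\hat V^{-1}(\hat\delta-\delta)\rightsquigarrow\chi^2_p .$$

The theorem covers differences between arms, which determine the policy. It makes no claim about the individual $\alpha_i$.

## 6 Conclusions

When responses are analytic and every nearly indifferent unit responds, one free scalar perturbation reduces the price of endogeneity to a factor of $\log T$. To guarantee this, the agent must spread the perturbation over logarithmically many values, and it can then learn from the discontinuities of its own policy. When perturbing is expensive, randomizing actions near the boundary is rate-optimal instead.

The lower bounds are worst-case statements, and their hard instances have nonlinear responses. We have not determined whether linear responses allow better rates. The best constant in the threshold of Theorem 2 and the dependence on dimension also remain open.

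## Appendix

The positive constants $c$ and $C$ may change from line to line, and $T$ is large.

### A Phase 1 and the Greedy Rule

**Lemma 1.** *Choose $r$ small, then $\eta\le1/4$ small, then $C_0$ large. With probability at least $1-1/T$, the following hold for all values of the $\hat\theta_{ij}$ with norm at most $\eta$.*

*(a) $\mathcal E$ contains every pair of neighbors.*

*(b) For each pair in $\mathcal E$, there are $\lambda$ and $\theta$, not depending on $\hat\theta$, with $|\lambda-1|\le\eta$, $\|\theta\|\le\eta$ and*
$$\mu_j-\mu_i=\lambda\{s+u^\top(\theta-\hat\theta)\}. \tag{3}$$

*(c) On $B(y_{ij},4r)\subset\mathcal X$, arms $i$ and $j$ are within $1/M$ of optimal and beat all other arms by $1/(4M)$. On this ball, rule (2) pulls $j$ if $s_{ij}>0$ and $i$ if $s_{ij}<0$.*

*(d) At any dose, the expected one-period regret of rule (2), excluding the dose cost, is at most $C\max_{\mathcal E}\|\hat\theta-\theta\|^2$.*

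*Proof.* By (ii), $\Sigma=\mathbb E[vv^\top]\succeq cI$ at dose zero. The population version of $\tilde\alpha_i$ is $\alpha_i+\Sigma^{-1}\mathbb E[v(D(0)+\varepsilon)]$. Fix any $\eta_0>0$. By Bernstein's inequality, a large $C_0$ makes all differences $\tilde\alpha_j-\tilde\alpha_i$ accurate to within $\eta_0$, with probability at least $1-1/T$. We take $\eta_0$ much smaller than $\eta$.

Moving a true $1/M$-clear tie by $O(\eta_0)$ along the normal gives a $1/(2M)$-clear tie under $\tilde\alpha$. This proves (a). The functions $u$ and $v^\top(\tilde\alpha_j-\tilde\alpha_i)$ form a basis of the affine functions with bounded condition number. Expanding $\mu_j-\mu_i$ in this basis gives (b).

The first claim of (c) holds because, on the ball, the true differences are within $O(r+\eta_0)$ of the estimated differences at $y_{ij}$. By (3), each index is within $O(\eta)$ of the corresponding true difference. Thus $s_{il}$ and $s_{jl}$ are negative on the ball for all other arms $l$. By (iii) and (a), each such $l$ has a positive maximum in (2). If $s_{ij}>0$, arm $j$ is therefore the only arm with a negative maximum. The other case is symmetric.

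For (d), let $\zeta=\max_{\mathcal E}\|\hat\theta-\theta\|$. By (3), the optimal arm has maximum at most $C\zeta$ in (2). So does the chosen arm $a$, and hence $\mu_j-\mu_a\le C\zeta$ for all $j\sim a$. By (iii), the loss is at most $C\zeta$. It is positive only if $|\mu_j-\mu_i|\le C\zeta$ for some pair of neighbors. This event has probability at most $C\zeta$, since the density and the support are bounded. ∎

The failure event contributes $O(1)$ to the regret, whatever the algorithm does on it. In Appendices B, C and E we condition on a successful Phase 1.

### B Phase 2

Fix a pair and an epoch, and condition on the past. Observations within the epoch are then i.i.d. Define
$$\beta=\big(\lambda(\theta-\hat\theta),\ \lambda/k\big),\qquad U=R-\xi^\top\beta,\qquad\Gamma=\mathbb E[W\xi^\top].$$
By Lemma 1, $|U|\le C+|\varepsilon|$, and almost surely on $\{x\in B(y,4r)\}$,
$$U=Y:=\mu_i(x)+D(z)+\varepsilon . \tag{4}$$

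The bound $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$ gives $|\Psi(\zeta)|\le e^{9|\operatorname{Im}\zeta|}$ everywhere, and
$$|\Psi(\zeta)|\le e^{-\operatorname{Im}\zeta}\min\{1,|\zeta|^{-4}\}\qquad\text{if }\operatorname{Im}\zeta\ge0. \tag{5}$$
The index $s$ has a bounded density. By (5) and (i),
$$\mathbb E\big[\|W\|^2(\|\xi\|^2+U^2)\big]\le Ck. \tag{6}$$

On $\mathbb R^d$, the window $\chi$ takes values in $[0,1]$ and is $C\sqrt N$-Lipschitz. By a Gaussian tail bound, it is at least $1/2$ on $B(y,r)$ and at most $2^{d/2}e^{-N}$ outside $B(y,3r)$. It extends to an entire function with $|\chi(x+\mathrm ix')|\le e^{2N\|x'\|^2/r^2}$.

**Lemma 2 (Validity).** *There are constants $h_0\le1/2$ and $C_1\ge1$ such that, for all $\sigma\le h\le h_0$ and $q\ge1$,*
$$\|\mathbb E[WU]\|\le Ck\big(e^{-N}+\sqrt q\,(\sigma/h)^{2q-1}\big).$$

*Proof.* By (4) and the tail bound on $\chi$, replacing $U$ by $Y$ changes the expectation by at most $Cke^{-N}$. Condition on the type. Up to sign, each entry of the conditional mean of $WY$ is the real or imaginary part of $\int_{-h}^hF(z)Q(z)\,dz$, where
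$$F(\zeta)=k\,\chi(X(\zeta))\,u_l(X(\zeta))\,\Psi(k\phi(\zeta))\,\big[\mu_i(X(\zeta))+D(\zeta)+\varepsilon\big],\qquad\phi=s\circ X,$$
and $u_l$ is an entry of $u$. Cauchy's estimates bound $X'$ and $X''$ on the unit disc. Choose $h_0$ so that
$$\|X(\zeta)-X(0)\|\le r\quad\text{and}\quad|\phi'(\zeta)-\phi'(0)|\le1/(4M)\qquad\text{for }|\zeta|\le h_0 .$$

If $X(0)\notin B(y,4r)$, the path avoids $B(y,3r)$ for $z\in[-h,h]$. Then $|F|\le Cke^{-N}(1+|\varepsilon|)$ on that interval.

If $X(0)\in B(y,4r)$, Lemma 1(c) lets us apply (v). Since $\nabla s=\nabla\mu_j-\nabla\mu_i+O(\eta)$, we have $|\phi'(0)|\ge1/(2M)$ for small $\eta$. Suppose that $\phi'(0)>0$, and let $\zeta$ lie in the upper half-disc of radius $h$, with $b=\operatorname{Im}\zeta$. Both $\phi$ and $X$ are real on the real axis. Integrating their derivatives vertically gives
$$\operatorname{Im}\phi(\zeta)\ge b/(4M),\qquad\|\operatorname{Im}X(\zeta)\|\le Cb .$$
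By (5) and the complex bound on $\chi$,
$$|F(\zeta)|\le Ck(1+|\varepsilon|)\exp\{CNb-kb/(4M)\}.$$

Since $\operatorname{sinc}^{2q}\tau\ge2/3$ for $|\tau|\le q^{-1/2}$, the normalizing integral of $Q$ is at least $\sigma/\sqrt q$. On the semicircle $|\zeta|=h$, the analytic continuation of $Q$ therefore satisfies
$$|Q(\zeta)|\le\sqrt q\,\sigma^{-1}(\sigma/h)^{2q}e^{2qb/\sigma}.$$
For $C_1$ large, $k/(4M)\ge CN+2q/\sigma$, so the product of the exponential factors is at most one. Moving the integral to the semicircle bounds it by $Ck(1+|\varepsilon|)\sqrt q\,(\sigma/h)^{2q-1}$. If $\phi'(0)<0$, the lower half-disc gives the same bound. Averaging over types completes the proof. ∎

**Lemma 3 (Relevance).** *For any distribution of doses and any $k\ge N$, $\|\Gamma^{-1}\|\le C$.*

*Proof.* By (5), we can rotate the positive real axis onto the positive imaginary axis. There $\Psi(\mathrm ib)=e^{-5b}(\sinh b/b)^4>0$. Hence, for constants $A_0,A_1>0$,
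$$\int_0^\infty\Psi(\tau)\,d\tau=\mathrm iA_0,\qquad\int_0^\infty\tau\Psi(\tau)\,d\tau=-A_1 .$$
The density $f$ of $x$ is a mixture over doses, so it satisfies the bounds in (ii). For any $x$ and $x'$,
$$|\chi f(x)-\chi f(x')|\le M|\chi(x)-\chi(x')|+\min\{\chi(x),\chi(x')\}\,|f(x)-f(x')|\le C\sqrt N\|x-x'\|+Ce^{-N}.$$

Write $u=(1,u')$ and use $(u',s)$ as coordinates for $x$. The Jacobian is a constant $J\in[c,C]$, and $u'$ ranges over a bounded set. Substitute $\tau=ks$, and replace $\chi f(u',\tau/k)$ by $\chi f(u',0)$. Because $\int(1+\tau^2)|\Psi|\,d\tau<\infty$,
$$\Gamma=J\int\chi f(u',0)\begin{pmatrix}A_0uu^\top&0\\0&A_1\end{pmatrix}du'+O\big(\sqrt N/k+e^{-N}\big).$$
For small $\eta$, the points with $s=0$ and $\|u'\|\le r/2$ lie in $B(y,r)$, where $\chi f\ge1/(2M)$. The leading term is thus at least $cI$, and the remainder tends to zero. ∎

**Lemma 4.** *Suppose that, in the epoch of length $n$, (6) holds with $k=k_n\ge1$, $\|\Gamma^{-1}\|\le C$, and $\|\mathbb E[WU]\|\le\mathsf b_n$. Let $\hat\theta_n$ be the estimate used in that epoch. Then*
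$$\sum_nn\,\mathbb E\|\hat\theta_n-\theta\|^2\le C\sum_n(k_n+n\mathsf b_n^2). \tag{7}$$

*Proof.* Let $\hat\Gamma$ be the sample version of $\Gamma$. By (6) and Chebyshev's inequality, $\|\hat\Gamma^{-1}\|\le C$ except with probability at most $Ck_n/n$. Also, $\hat\beta-\beta=\hat\Gamma^{-1}n^{-1}\sum_tW_tU_t$. Therefore
$$\mathbb E\min\{1,\|\hat\beta-\beta\|^2\}\le C(k_n/n+\mathsf b_n^2).$$
The projection is nonexpansive, its range contains $\theta$ and has diameter less than one, and $|1-\lambda|\le1/4$. Hence
$$\|\hat\theta_{2n}-\theta\|\le\tfrac14\|\hat\theta_n-\theta\|+\min\{1,\|\hat\beta-\beta\|\}.$$
With $E_n=n\,\mathbb E\|\hat\theta_n-\theta\|^2$, this gives $E_{2n}\le E_n/4+C(k_n+n\mathsf b_n^2)$. Summing over epochs proves (7). ∎

By Lemma 1(d), the right side of (7) also bounds the cumulative regret of rule (2), up to a constant.

### C Proofs of the Upper Bounds

Phase 1 costs $O(\log T)$ in every case, and there are $O(\log T)$ epochs.

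**Theorem 1.** With $q=N$ and $\sigma=h/e$, we have $k=O(\log T)$. Lemma 2 gives $\mathsf b_n\le CkT^{-2}$. The right side of (7) is $O(\log^2T)$.

**Theorem 2(b).** Replace $Q$ by its $m$-point Gauss quadrature rule. This is a probability distribution on $m$ points of $[-h,h]$ with the same moments as $Q$ up to order $2m-1$.

On the unit disc, $|F|\le e^{C_2N}(1+|\varepsilon|)$ for a constant $C_2$, because $k=O(N)$. Since $h\le1/2$, the Taylor polynomial of $F$ of degree $2m-1$ has error at most $2\cdot4^{-m}e^{C_2N}(1+|\varepsilon|)$ on $[-h,h]$. With $m=\lceil(C_2+1)N\rceil$, the bound in Lemma 2 increases by $O(e^{-N})$. Lemma 3 and (6) are unchanged, so the regret is again $O(\log^2T)$.

**Tie-Breaker.** The bands of different pairs are disjoint by Lemma 1(c). On a band, $U=Y$ and the coin is independent of $(x,Y)$. Hence $\mathbb E[WU]=0$. The band has probability at most $C/k$, which gives (6). For large $C_1$, the band contains $\{\|u'\|\le r/2,\ |s|\le1/k\}$, so
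$$\Gamma=\tfrac k2\,\mathbb E\Big[\mathbb I(x\in\mathcal B)\tbinom u{ks}\tbinom u{ks}^{\!\top}\Big]\succeq cI .$$
Thus (7) is $O(T^{1/3})$. By (3), the coin adds at most
$$Ck^{-1}\big(k^{-1}+\|\hat\theta-\theta\|\big)\le C\big(k^{-2}+\|\hat\theta-\theta\|^2\big)$$
to the regret of each period. The total is $O(T^{1/3})$. This argument uses only (i)–(iii) and the boundedness of $X(0)$ and $D(0)$. It proves the upper bounds in Theorem 2(a) and Proposition 2, and the first one in Theorem 3.

**Theorem 3.** Put $\Lambda=(\gamma T)^{1/(1+\kappa)}$, so that $T^{\epsilon/(1+\kappa)}\le\Lambda\le\sqrt T$. Use
$$\sigma_n=h\big/\max\{\Lambda^{1/2},(\gamma n)^{1/(1+\kappa)}\}$$
and a fixed $q$ with $2q-1\ge4(1+\kappa)/\epsilon$. Lemma 2 gives $\mathsf b_n\le Ck_nT^{-2}$, which is negligible. Moreover,
$$\sum_nk_n\le C(N+\Lambda^{1/2})\log T+C\Lambda=O(\Lambda).$$
Since $2q>\kappa+1$, we have $\mathbb E|z|^\kappa\le C\sigma_n^\kappa$. The doses of an epoch therefore cost at most $C(\gamma n)^{1/(1+\kappa)}$, and these costs sum to $O(\Lambda)$.

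**Remark 2.** The proof of Lemma 2 works type by type. Types violating (v) add at most $C\pi\int k|\Psi(ks)|\,ds=O(\pi)$ to $\mathsf b_n$, and (7) gives the first claim.

For the second, take $h=T^{-1/(2L-1)}$, $q=N$ and $\sigma=h/e$. Then $k=O(N/h)$ and $kh^L\to0$. The contour argument applies to the Taylor polynomials of $X$ and $D$ of degree $L-1$. Replacing these by the true paths changes $F(z)$ by at most $Ck^2h^L(1+|ks|)^{-4}(1+|\varepsilon|)$, where $s$ is evaluated on the true path. This has expectation $O(kh^L)$. The right side of (7) is then $O(k\log T+Tk^2h^{2L})=O(T^{1/(2L-1)}\log^2T)$. ∎

### D Proofs of the Lower Bounds

#### D.1 A Family of Environments

Let $m=\lfloor(\log T)/40\rfloor$ and $\bar x=\max_{x\in\mathcal X}\|x\|$. Superscripts on $x$ denote coordinates. Let $X(0)$ be uniform on the cylinder
$$\{(x^1)^2+(x^2+\bar x+1)^2\le(2\bar x+1)^2\}\times[-\bar x,\bar x]^{d-2},$$
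which contains $\mathcal X$. Each unit has an independent speed $B$, uniform on $\{1,1+\frac1m,\dots,2-\frac1m\}$. The dose $z$ rotates $X(0)$ about the axis of the cylinder by the angle $Bz$. At every dose, $x$ is uniform on the cylinder and independent of $B$.

Let $\omega$ be the polar angle of $x$ about the axis, and put $S(\omega)=\mathbb I(\cos\omega>0)=\mathbb I(x^1>0)$. For a number $\vartheta$ and periodic functions $g=(g_b)$, one for each speed, set $D=0$ and
$$\mu_i(x)=\sum_{l=2}^i\Big(x^1-\frac{l-2}K\Big)-\vartheta\,\mathbb I(i\ge2),\qquad\varepsilon=g_B\big(\omega(X(0))\big)+Z,$$
where $Z$ is an independent standard normal variable.

Assumption 1 holds for large $M$ whenever $|\vartheta|\le1/(2K)$ and $|g_b|\le1$. Conditions (i), (ii) and (iv) are immediate. Consecutive arms are neighbors and $\mu_i(x)$ is concave in $i$, which gives (iii). On $\mathcal X$, $|dx^1/dz|=B|x^2+\bar x+1|\ge1$, which gives (v).

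Let $A=\mathbb I(a\ge2)$. After subtracting known terms, the reward is $-\vartheta A+g_B(\omega-Bz)+Z$. Its mean given $(x,z,a)$ is $-\vartheta A+\mathcal Tg(\omega,z)$, where
$$\mathcal Tg(\omega,z)=\frac1m\sum_bg_b(\omega-bz).$$

We place a Gaussian prior on $(\vartheta,g)$. Let $\vartheta\sim\mathcal N(0,w^2)$, where $w\le T^{-1/3}$ is chosen later. Independently, let each $g_b$ be a trigonometric polynomial of degree $T$. Its coefficients at frequency $l$ are independent $\mathcal N(0,\varsigma^2/(1+l))$ variables, with $\varsigma=T^{-0.27}$.

Write $\|g\|_*^2$ for the sum of the squared coefficients divided by their prior variances. This norm is unchanged when a component of $g$ is translated. The Fourier coefficients of $S$ are $O(1/l)$. Hence its partial sums $S_L$, for $1\le L\le T$, satisfy
$$\|S-S_L\|_2^2\le C/L,\qquad\|S_L\|_*\le C\varsigma^{-1}\sqrt{\log T}, \tag{8}$$
where $\|\cdot\|_2$ refers to the uniform law on the circle.

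Each $g_b(\omega)$ has variance $O(\varsigma^2\log T)$. By Bernstein's inequality for trigonometric polynomials, the supremum of $|g_b|$ is at most twice its maximum over $8T$ equally spaced points. A union bound shows that the event
$$\mathcal G=\{|\vartheta|\le T^{-1/4},\ \max_b\|g_b\|_\infty\le C\varsigma\log T\}$$
has probability tending to one. We draw the environment from the prior conditioned on $\mathcal G$.

Fix an algorithm. Let $\mathcal R$ be its Bayes regret, including dose costs, and let $\Delta_t$ be its Bayes regret in period $t$, excluding them. It suffices to bound $\mathcal R$ from below.

**Lemma 5.** *Let $t<T$. Let $G$ be a vector of trigonometric polynomials of degree at most $T$ with $\|G\|_*\le1/w$. It may depend on the first $t$ observations. Then*
$$\Delta_{t+1}\ge\frac{c}{w^{-2}+tw+\sqrt{t\mathcal R}+H_t},\qquad H_t=\mathbb E\sum_{l\le t}\big(S(\omega_l)-\mathcal TG(\omega_l,z_l)\big)^2 .$$

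*Proof.* *Step 1: a Gaussian experiment.* Consider a second experiment with the unconditioned prior, in which the reward given $(x,z,a)$ is normal with the same mean and unit variance. Let $d_b=g_b(\omega-bz)-\mathcal Tg(\omega,z)$, and let $B'$ be an independent copy of $B$. On $\mathcal G$, the $\chi^2$-divergence of the true reward law from this normal law is
$$\mathbb E\,e^{d_Bd_{B'}}-1\le\max_bd_b^4\le C\varsigma^4\log^4T,$$
because $\mathbb E\,d_B=0$. Now $T\varsigma^4\log^4T\to0$. By the chain rule for relative entropy and Pinsker's inequality, the two joint laws of parameters and history are $o(1)$ apart in total variation.

In the second experiment, the algorithm's choices and the covariates contribute likelihood factors that do not depend on the parameters. The posterior is therefore Gaussian. By the Schur complement formula, the posterior precision of $\vartheta$ is
$$I_t=\min_{g}\Big\{w^{-2}+\|g\|_*^2+\sum_{l\le t}\big(A_l-\mathcal Tg(\omega_l,z_l)\big)^2\Big\}.$$
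Any estimator $\hat\vartheta$ based on $t$ periods thus has $\Pr(|\hat\vartheta-\vartheta|\le0.1I_t^{-1/2})\le0.08$ in the second experiment. In the true experiment, this probability is at most $0.08+o(1)$, and $\Pr(I_t\le2\mathbb EI_t)\ge1/2$. Hence, in the true experiment,
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge c/\mathbb EI_t. \tag{9}$$

*Step 2: regret and estimation.* Let $P_l$ be the probability that $A_l\ne\mathbb I(x_l^1>\vartheta)$, given the parameters and the past. Such an error costs at least $|x_l^1-\vartheta|$, and $x^1$ has a bounded density. Therefore $\Delta_l\ge c\,\mathbb EP_l^2$.

Choose $\hat\vartheta$ in the support of $x^1$ so that $\Pr(x^1>\hat\vartheta)$ equals the probability that $A_{t+1}=1$ given the past. This is an estimator, because the covariate law does not depend on the parameters. The density of $x^1$ is bounded below on $[-1,1]$ and its support is bounded. Hence $P_{t+1}\ge c|\hat\vartheta-\vartheta|$. By (9), $\Delta_{t+1}\ge c/\mathbb EI_t$.

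*Step 3: the precision.* We have $\Pr(A_l\ne S(\omega_l))\le\mathbb EP_l+C\,\mathbb E|\vartheta|\le C\sqrt{\Delta_l}+Cw$. Substituting $G$ in the definition of $I_t$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb EI_t\le2w^{-2}+C\big(tw+\sqrt{t\mathcal R}\big)+2H_t .\qquad∎$$

One consequence will be used repeatedly:
$$H_t\le Cw^{-2}\text{ for all }t<T\quad\Longrightarrow\quad\mathcal R\ge cTw^2. \tag{10}$$
Indeed, we may assume $\mathcal R\le Tw^2$. Then $tw+\sqrt{t\mathcal R}\le2Tw\le2w^{-2}$, so every $\Delta_{t+1}$ is at least $cw^2$.

#### D.2 Imitating a Jump

**Lemma 6.** *Fix doses $\zeta_1,\dots,\zeta_m$ and $1\le L\le T$. For a dose $z$, let $\tau_j$ be the translation $(\tau_jf)(\omega)=f(\omega-(z-\zeta_j)/m)$. There is a $G$, not depending on $z$, such that $\|G\|_*\le T^{1/3}$ and*
$$S_L-\mathcal TG(\cdot,z)=\prod_{j=1}^m(1-\tau_j)\sum_{|\nu|<m}\tau^\nu S_L\qquad\text{for all }z. \tag{11}$$
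*Here $\nu$ ranges over $m$-tuples of nonnegative integers, $|\nu|=\sum_j\nu_j$, and $\tau^\nu=\prod_j\tau_j^{\nu_j}$.*

*Proof.* The sum over $|\nu|<m$ is the formal power series of $\prod_j(1-\tau_j)^{-1}$, truncated below degree $m$. It has $\binom{2m-1}m\le4^m$ terms. Consequently,
$$\prod_j(1-\tau_j)\sum_{|\nu|<m}\tau^\nu=1-\sum_{m\le|\nu|<2m}c_\nu\tau^\nu,\qquad\sum_\nu|c_\nu|\le8^m .$$
Define
$$G_b(\omega)=m\sum_{|\nu|=mb}c_\nu S_L\Big(\omega+\frac1m\sum_j\nu_j\zeta_j\Big).$$
Then $\mathcal TG(\cdot,z)=\sum_\nu c_\nu\tau^\nu S_L$, which proves (11). By (8) and $8^m\le T^{0.052}$,
$$\|G\|_*\le Cm8^m\varsigma^{-1}\sqrt{\log T}\le CT^{0.322}\log^{3/2}T\le T^{1/3}.\qquad∎$$

#### D.3 Completing the Proofs

**Theorem 1.** Take $w=T^{-1/3}$. Apply Lemma 6 with $L=\lfloor m/8\rfloor$ and every $\zeta_j=0$. On trigonometric polynomials of degree $L$, the operator $1-\tau_j$ has norm at most $L|z|/m\le1/8$ with respect to $\|\cdot\|_2$. By (11),
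$$\|S_L-\mathcal TG(\cdot,z)\|_2\le8^{-m}4^m\qquad\text{for all }|z|\le1 .$$
Each $\omega_l$ is uniform and independent of $z_l$, so (8) gives $H_t\le Ct/\log T$. We may assume $\mathcal R\le\log^2T$. For $T^{3/4}\le t<T$, Lemma 5 then gives $\Delta_{t+1}\ge c(\log T)/t$. Summing over $t$ yields $\mathcal R\ge c\log^2T$.

**Theorem 2(a).** Take $w=T^{-1/3}$. Apply Lemma 6 with $L=T$, letting the $\zeta_j$ list the doses used up to period $t$, with repetitions if needed. At each of these doses, some $\tau_j$ is the identity, so (11) vanishes. Hence $H_t=t\|S-S_T\|_2^2\le C$. By (10), $\mathcal R\ge cT^{1/3}$.

**Theorem 3.** Define $w$ by $Tw^2=\min\{T^{1/3},(\gamma T)^{1/(1+\kappa)}\}$. Let $G_1=mS_T$, and let the other components of $G$ be zero. Then $\|G\|_*\le1/w$ and $\mathcal TG(\omega,z)=S_T(\omega-z)$. It follows that $H_t\le C+C\sum_l\mathbb E|z_l|$. We may assume $\mathcal R\le Tw^2$. By Jensen's inequality,
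$$\sum_{l\le T}\mathbb E|z_l|\le T(w^2/\gamma)^{1/\kappa}\le w^{-2},$$
where the last inequality is equivalent to $(Tw^2)^{1+\kappa}\le\gamma T$. Now apply (10).

**Proposition 2.** Take $w=T^{-1/3}$ and keep the reward functions. The proof of Lemma 5 uses only two features of the types. The covariates are uniform at every dose. Given $(x,z)$, the noise is a mixture of unit-variance normals with known weights, whose means are linear in $g$ and are $O(\varsigma\log T)$ on $\mathcal G$. Both features persist below, with $\mathcal Tg$ denoting the mean of the mixture.

For (a), give probability $\pi$ to an additional speed $B=0$, with its own component $g_0$. Take $G_0=S_T/\pi$ and the other components zero. Then $\mathcal TG=S_T$, and (10) applies.

For (b), use two equally likely groups. Group 1 rotates at angular speed 1 where $x^1>0$ and at speed 2 elsewhere. Group 2 does the reverse. Start each group from its invariant law, whose density is inversely proportional to its speed. The paths are Lipschitz, almost surely differentiable at zero, and satisfy (v).

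At every dose, $x$ is uniform. Group 1 has conditional probability $2/3$ if $x^1>0$ and $1/3$ otherwise. Let the noise means of the groups be constants $g_1$ and $g_2$, with independent $\mathcal N(0,\varsigma^2)$ priors. The vector $G=(2,-1)$ has $\mathcal TG=S$ and $\|G\|_*=\sqrt5/\varsigma\le1/w$. Again (10) applies. ∎

### E Proof of Theorem 4

The last completed epoch has $n\ge T/5$, and $k=\Theta(\log T)$. Condition on the history before it. All bounds below are uniform over such histories.

Write $(u,ks)=Hv$, where $H$ is invertible and $\|H\|\le Ck$. By (3), $\delta=H^\top\beta$, and by construction $\hat\delta=H^\top\hat\beta$. The proof of Lemma 4 gives $\|\hat\beta-\beta\|=O_P(\sqrt{k/n})$, which yields the stated rate. The Wald statistic is the same in the two parametrizations, so we work with $\beta$.

Let $\Omega=k^{-1}\operatorname{Var}(WU)$. By (6), $\Omega\preceq CI$. Conditioning on $(X(\cdot),D(\cdot),z)$ shows that $\Omega\succeq(Mk)^{-1}\mathbb E[WW^\top]$. Repeat the change of variables in Lemma 3 with $\chi^2f$ in place of $\chi f$, integrating over all $\tau$. The off-diagonal blocks of the leading term vanish, because $\operatorname{Re}\Psi\cdot\operatorname{Im}\Psi$ is odd. This gives $\Omega\succeq cI$.

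Next, $\mathbb E\|WU\|^4\le Ck^3$, so the Lyapunov ratio is $O(k/n)$. Lemma 2 gives $\sqrt{n/k}\,\|\mathbb E[WU]\|\to0$. Also $\hat\Gamma-\Gamma\to0$ in probability. Therefore
$$\sqrt{n/k}\;\Omega^{-1/2}\,\hat\Gamma(\hat\beta-\beta)\rightsquigarrow\mathcal N(0,I_p).$$

By the same fourth-moment bound, $(nk)^{-1}\sum_tW_tW_t^\top U_t^2-\Omega\to0$ in probability. The fitted residuals differ from the $U_t$ by at most $C\|\hat\delta-\delta\|=o_P(1)$, uniformly in $t$. Moreover, $(nk)^{-1}\sum_t\|W_t\|^2(1+|U_t|)=O_P(1)$. We may therefore replace the $U_t$ by the fitted residuals, and Slutsky's theorem gives the $\chi^2_p$ limit. ∎
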